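# Sampled Search for Submodular Maximization with Optimal Time–Approximation Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered search (Chen, Chen and Weinberger, 2015) meets any requested approximation bound $\alpha$ by exploring a graph whose $N$ states are the feasible sets. We ask which power of $N$ the bound $\alpha$ really costs. For $1-1/e\le\alpha\le1$, the answer is $N^{1-e(1-\alpha)}$. We propose sampled search, an anytime algorithm that reaches every $\alpha$ in this time, up to a polynomial factor, for monotone objectives under any matroid or knapsack constraint. Up to a factor that depends on the solution size and the number of matroids, the result extends to matroid intersections and non-monotone objectives. We also prove a lower bound with the same exponent for each individual constraint in these classes. Filtered search itself can expand $N^{1-o(1)}$ states for every fixed $\alpha>0$.

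## 1 Introduction

Many selection tasks in machine learning, including summarization and sensor placement, take the form

$$\text{maximize } g(S)\quad\text{subject to } S\in\mathcal F. \tag{1}$$

Here $g:2^U\to\mathbb R$ is non-negative and *submodular*: the gain $g(x|S)=g(S+x)-g(S)$ of an element $x\notin S$ does not increase as $S$ grows. The family $\mathcal F$ is closed under taking subsets and contains all singletons. We write $n=|U|\ge2$, $N=|\mathcal F|$ and $K=\max_{S\in\mathcal F}|S|$. Let $S^*$ be an optimal solution and $g^*=g(S^*)$. Oracle calls and operations on real numbers take unit time.

For monotone $g$, the bound $1-1/e$ can be achieved in polynomial time under a matroid constraint (Calinescu et al., 2011) or a knapsack constraint (Sviridenko, 2004). For users who need more, Chen et al. (2015) introduced filtered search (FS). It runs best-first search on the *state-space graph*, whose vertices are the feasible sets and whose edges add one element, and it guarantees any chosen bound $\alpha$. They remark that FS usually visits a very small part of this graph, but they do not quantify how the part depends on $\alpha$.

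In this paper we determine how much work is needed, relative to the size of the graph. The answer is governed by the exponent

$$\theta=\theta(\alpha)=1-e(1-\alpha),\qquad 1-1/e\le\alpha\le1. \tag{2}$$

Our sampled search (SS) reaches $\alpha$ in time $N^\theta\,\mathrm{poly}(n)$ for monotone $g$ under any matroid or knapsack constraint (Theorems 2 and 3). For example, time $\sqrt N\,\mathrm{poly}(n)$ buys the bound $0.816$. SS uses polynomial memory and is never told $\alpha$. Its guarantee grows linearly in the logarithm of the elapsed time. For $p$ matroids and for non-monotone objectives, the same holds with an extra factor $2^{\mathrm{poly}(p,K)}$ (Theorem 4).

The exponent is optimal constraint by constraint (Theorem 5). Along *any* sequence of matroids or knapsacks with $K+\ln n=o(\ln N)$, the best possible number of oracle calls is $N^{\theta+o(1)}$. In this regime the exponent does not depend on the structure of the constraint.

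This trade-off was known for a cardinality constraint with small $K$, where one enumerates all states at depth about $\theta K$ (Nemhauser and Wolsey, 1978). That method fails for other matroids, since one such layer can be nearly as large as the whole graph. SS samples paths instead. The difficulty is that the valuable elements of $S^*$ may be the ones least likely to be sampled. A martingale argument shows that this costs only a polynomial factor.

## 2 The Sampled Search (SS) Framework

SS has two components. One proposes states without consulting $g$, and the other extends them.

**Definition 1 (Sampler).** *Let $V$ be a finite set of tokens, each either blank or labeled by an element of $U$. A sampler is a distribution $\mu$ on $r$-element subsets $R\subseteq V$. For $P\subseteq V$ we write $\mu[P]=\Pr(P\subseteq R)$.*

**Definition 2 (Completion).** *An $\epsilon$-completion is a randomized procedure that maps each $A\in\mathcal F$ to some $T\in\mathcal F$ with $g(T)\ge g(A)$, such that*

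$$\mathbb E[g^*-g(T)]\le\frac{g^*-g(A)}{e}+\epsilon g^*\qquad\text{whenever }A\subseteq S^*.$$

**Algorithm 1** Sampled search (SS)

```
Input: sampler μ, completion procedure, F, g
Best = ∅
repeat until interrupted                        // one round
  draw R from μ; put its tokens in uniformly random order
  for t = 0, ..., r-1 and each Y ⊆ U with |Y| ≤ 1 do
    A = Y ∪ {labels of the first t tokens}
    if A ∈ F then
      T = Complete(A)
      if g(T) > g(Best) then Best = T
```

We say that SS *reaches* $\alpha$ in a given time if, by then, $g(\mathrm{Best})\ge\alpha g^*$ with probability at least $2/3$.

### 2.1 Critical Independence

The proof for FS needs the heuristic to behave well only on paths that lead to $S^*$. Our condition on the sampler has the same character.

**Definition 3 (Critical independence, CI).** *A target is an $r$-set $O\subseteq V$ with $\mu[O]>0$ that consists of blanks and exactly one token for each element of $S^*$. The sampler is CI with cost $Z$ if some target satisfies $\mu[O]\ge1/Z$ and*

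$$\prod_{x\in O-P}\frac{\mu[P+x]}{\mu[P]}\ \ge\ \frac{\mu[O]}{\mu[P]}\qquad\text{for all }P\subseteq O. \tag{3}$$

**Remarks.** Condition (3) says that, given $P$, the missing tokens are no more likely to appear together than if they were independent. A *product sampler*, which independently draws one token from each of $r$ disjoint groups, satisfies (3) with equality.

### 2.2 Approximation Bounds with CI Samplers

We recall a standard modular lower bound and then prove the main theorem of the framework.

**Lemma 1.** *The function $g$ is monotone on subsets of $S^*$. There are weights $v_x\ge0$ such that $g(A)\ge g(\emptyset)+v(A)$ for all $A\subseteq S^*$, with equality at $A=S^*$.*

**Proof:** For $x\in S^*$ and $A\subseteq S^*-x$ we have $g(x|A)\ge g(x|S^*-x)\ge0$, by submodularity and optimality. Order $S^*$ and let $v_x$ be the gain of $x$ over its predecessors. The lower bound follows by telescoping and submodularity. ∎

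**Theorem 1.** *Let $\mu$ be CI with cost $Z$, and let $\sigma\in[0,1]$. With probability at least*

$$\frac{Z^{-\sigma}}{e\,(1+r\ln Z)},$$

*one round of Algorithm 1 generates a set $A\subseteq S^*$ with $g(A)\ge\sigma g^*$.*

**Proof:** Give the tokens of the target $O$ the weights from Lemma 1, with weight zero for blanks. If $v(O)=0$, then $A=\emptyset$ works. Otherwise rescale so that $v(O)=1$. Since $g(\emptyset)\ge0$, it suffices to generate the labels of a subset of $O$ with weight at least $\sigma$.

For the analysis, put $O$ in uniformly random order and let $P_t$ be the set of its first $t$ tokens. Define

$$W_t=v(O-P_t),\qquad C_t=\ln\frac{\mu[P_t]}{\mu[O]}.$$

Then $0\le C_t\le C_0\le\ln Z$. Given the first $t$ tokens, the next one is uniform in $O-P_t$. Taking logarithms in (3), the conditional expectations therefore satisfy

$$\mathbb E_t[C_{t+1}]\ge\Big(1-\frac1{r-t}\Big)C_t,\qquad \mathbb E_t[W_{t+1}]=\Big(1-\frac1{r-t}\Big)W_t.$$

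It follows that

$$M_t=\frac{C_t-C_0W_t}{r-t},\qquad0\le t\le r-1,$$

is a submartingale, with $M_0=0$ and $M_t\le C_0$.

Let $\tau$ be the first $t$ for which $v(P_t)+\max_{x\in O-P_t}v_x\ge\sigma$. Then $\tau\le r-1$. By minimality, $v(P_\tau)\le\sigma$, so $W_\tau\ge1-\sigma$. Put $\pi=\Pr(M_\tau\ge-1/r)$. Optional stopping gives

$$0\le\mathbb E[M_\tau]\le\pi C_0-(1-\pi)/r,$$

and hence $\pi\ge1/(1+rC_0)$. When $M_\tau\ge-1/r$, we have $C_\tau\ge(1-\sigma)C_0-1$, so

$$\mu[P_\tau]=e^{C_\tau-C_0}\ge Z^{-\sigma}/e.$$

Consequently,

$$\mathbb E\big[\mu[P_\tau]\big]\ge\frac{Z^{-\sigma}}{e\,(1+r\ln Z)}. \tag{4}$$

Now consider a sequence of $t$ distinct tokens of $O$, with underlying set $P$. It begins our ordering of $O$ with probability $(r-t)!/r!$. It begins the algorithm's ordering of $R$ with probability $\mu[P]\,(r-t)!/r!$. No sequence at which $\tau$ stops is a proper prefix of another. Summing over these sequences shows that the algorithm begins with one of them with probability exactly $\mathbb E[\mu[P_\tau]]$. In that event, taking $Y$ to be the label, if any, of the heaviest token in $O-P_\tau$ gives the required set $A$. ∎

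**Corollary 1.** *Let $\delta\in(0,1]$. With a CI sampler of cost $Z$ and a $\frac{\delta}{2e}$-completion, SS reaches every $\alpha\in[1-1/e,1]$ within $O\big(Z^{\theta+\delta}(1+r\ln Z)/\delta\big)$ rounds.*

**Proof:** We may assume $g^*>0$. Apply Theorem 1 with $\sigma=\min\{1,\theta+\delta\}$. If $\sigma=1$, the set $A$ is already optimal. Otherwise its completion satisfies

$$\mathbb E[g^*-g(T)]\le(1-\theta-\delta/2)\,g^*/e.$$

By Markov's inequality, with probability at least $\delta/2$ we have $g^*-g(T)\le(1-\theta)g^*/e=(1-\alpha)g^*$. The claim follows because rounds are independent. ∎

## 3 Critically Independent Samplers

We now construct samplers whose cost is close to $N$.

**Matroid constraints.** Let $\mathcal F$ be the independent sets of a matroid. We take $V=U$ and let $\mu$ be uniform on the bases. We use three known results.

- The polynomial $\Psi(z)=\sum_B\prod_{x\in B}z_x$, summed over the bases of a matroid, is log-concave on the positive orthant (Anari et al., 2018).
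- A uniform basis can be sampled within total variation distance $\zeta$ in time $\mathrm{poly}(n,\ln(1/\zeta))$ (Anari et al., 2019).
- A monotone submodular function with value zero at $\emptyset$ can be maximized over a matroid in polynomial time, with expected ratio $1-1/e$ (Calinescu et al., 2011).

**Lemma 2.** *The uniform distribution on bases satisfies (3) for every basis $O$.*

**Proof:** Fix $P\subseteq O$, and let $\Psi$ be the polynomial of the matroid contracted by $P$. Then $\Psi(\mathbf 1)=\mu[P]/\mu[O]$. For $x\notin P$ put

$$q_x=\partial_x\ln\Psi(\mathbf 1)=\mu[P+x]/\mu[P].$$

These numbers sum to $|O-P|$. Let $z_x=1/q_x$ on $O-P$ and $z_x=0$ elsewhere. Only the basis $O-P$ contributes to $\Psi(z)$. By concavity and continuity,

$$\ln\prod_{x\in O-P}\frac1{q_x}=\ln\Psi(z)\le\ln\Psi(\mathbf 1)+\sum_{x\notin P}q_x(z_x-1)=\ln\Psi(\mathbf 1).\qquad∎$$

**Theorem 2.** *For monotone $g$ and any matroid constraint, SS reaches every $\alpha\in[1-1/e,1]$ in time $N^\theta\,\mathrm{poly}(n)$. The polynomial does not depend on $\alpha$, and $N$ may be replaced by the number of bases.*

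**Proof:** By monotonicity we may take $S^*$ to be a basis. By Lemma 2, the sampler is CI, and its cost $Z\le N\le2^n$ is the number of bases. Applying the algorithm of Calinescu et al. to $S\mapsto g(A\cup S)-g(A)$, on the matroid contracted by $A$, gives a $0$-completion. Use Corollary 1 with $\delta=1/n$, so that $Z^\delta\le2$.

With exact sampling, a round succeeds with probability at least $2^{-n}/\mathrm{poly}(n)$. Taking $\zeta$ below half of this bound costs polynomial time per round and at most halves the success probability. ∎

**Knapsack constraints.** Let $\mathcal F=\{S:c(S)\le B\}$, with costs $c_x>0$. For $\lambda\ge0$, let $R_\lambda$ contain each $x$ independently with probability

$$\pi_x(\lambda)=\frac1{1+e^{\lambda c_x}}.$$

Then $\Pr(R_\lambda=S)$ is proportional to $e^{-\lambda c(S)}$. We restrict $\lambda$ to the grid

$$\mathcal L=\{j/(n^2c_x):x\in U,\ j=0,1,\dots,n^3\}.$$

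**Lemma 3.** *Some $\lambda\in\mathcal L$ satisfies $\Pr(R_\lambda=S)\ge1/(8n^5N)$ for all $S\in\mathcal F$.*

**Proof:** If $N\ge2^{n-1}$, take $\lambda=0$. Otherwise $R_0$ is infeasible with probability at least $1/2$.

Couple the sets by drawing independent uniform $\xi_x\in[0,1]$ and putting $R_\lambda=\{x:\xi_x<\pi_x(\lambda)\}$. Start from $R_\infty=\emptyset$ and decrease $\lambda$ through $\mathcal L$. This produces an increasing chain in at most $2n^4$ steps.

An element $x$ enters at any given step with probability at most $n^{-2}$. Indeed, if the new value of $\lambda c_x$ is at least $n$, then $\pi_x\le e^{-n}\le n^{-2}$. Otherwise $\lambda c_x$ has changed by at most $n^{-2}$, and so has $\pi_x$. Each element enters at all with probability $1/2$. Hence the probability that some two elements enter together is at most $\binom n2\cdot n^{-2}\cdot\frac12\le\frac14$.

So with probability at least $1/4$, the chain contains an infeasible set that is a feasible set plus one element. There are at most $nN$ such sets. By averaging, one of them, $S'$, satisfies $\Pr(R_\lambda=S')\ge1/(8n^5N)$ for some $\lambda\in\mathcal L$. Every feasible set costs less than $S'$ and is therefore at least as likely. ∎

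**Theorem 3.** *For monotone $g$ and any knapsack constraint, SS reaches every $\alpha\in[1-1/e,1]$ in time $N^\theta\,\mathrm{poly}(n)$.*

**Proof:** View $R_\lambda$ as a product sampler with $n$ groups, each containing one element and one blank. Interleave the rounds for all $\lambda\in\mathcal L$. By Lemma 3, one of these samplers has cost $8n^5N$. The polynomial-time $(1-1/e)$-approximation of Sviridenko (2004), applied to $g(A\cup S)-g(A)$ with budget $B-c(A)$, is a $0$-completion. Use Corollary 1 with $\delta=1/n$. ∎

**Multiple constraints and non-monotone functions.** Now let $\mathcal F$ be the intersection of $p\ge1$ matroids and at most one knapsack constraint. If there is no knapsack, regard all costs as equal. Here the sampler is based on degrees in the state-space graph. Let $m_x$ be the smallest out-degree of a state that has an outgoing edge adding $x$. Put

$$D=2e\,(1+\lceil\log_2n\rceil)\,(p+1)^{pK}.$$

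**Lemma 4.** *(a) Every $S\in\mathcal F$ satisfies $\prod_{x\in S}m_x\le K!\,N$. (b) There is a polynomial-time procedure that outputs an element or a blank, and outputs each $x\in U$ with probability at least $1/(Dm_x)$.*

**Proof:** (a) Order $S$ and process its positions in turn. At the position of $x$, remove $x$ and insert any element that feasibly extends the remaining set. There are at least $m_x$ choices. Different sequences of choices give different orderings of feasible sets, and there are at most $K!\,N$ such orderings.

(b) Sort $U$ by increasing cost. Choose $j$ uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$, and put each element in a set $H$ independently with probability $2^{-j}$. Start with $J_1=\dots=J_p=\emptyset$ and repeat the following steps.

1. Let $y$ be the first element of $H$ outside $\bigcup_i\mathrm{span}_i(J_i)$. If there is none, output a blank and stop.
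2. Choose $i$ uniformly from $\{0,\dots,p\}$. If $i=0$, output $y$ and stop. Otherwise add $y$ to $J_i$.

Fix $x$ and a state $X$ that attains $m_x$. Let $E$ consist of the elements that are no later than $x$ in the order and lie outside $\bigcup_i\mathrm{span}_i(X)$. Then $x\in E$. Every element of $E$ feasibly extends $X$, so $|E|\le m_x$. If $j=\lceil\log_2m_x\rceil$, then $H\cap E=\{x\}$ with probability at least $1/(2em_x)$. Condition on this event.

As long as $J_i\subseteq\mathrm{span}_i(X)$ for all $i$, the element $x$ is eligible in Step 1, so $y$ is no later than $x$. If $y\ne x$, then $y\notin E$, and thus $y\in\mathrm{span}_i(X)$ for some $i$. Choosing that $i$ preserves the inclusions and raises the rank of $J_i$, which cannot exceed $K-1$. So some sequence of at most $p(K-1)+1\le pK$ choices outputs $x$. ∎

For the completion we use Theorems 7.1 and 7.3 of arXiv:2612.42921. They give a $(1-1/e-\epsilon)$-approximation over the feasible sets of size exactly $k$, in time $2^{\mathrm{poly}(p,k,1/\epsilon)}n^2$, in two cases:

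- (i) a non-negative monotone submodular function, with $p$ matroids and one knapsack;
- (ii) a non-negative submodular function, with $p$ matroids.

Case (ii) needs an extra step, because $g(A\cup S)-g(A)$ can be negative.

**Lemma 5.** *In cases (i) and (ii), for $\epsilon\le1/2$, there is a $3\epsilon$-completion running in time $2^{\mathrm{poly}(p,K,1/\epsilon)}\,\mathrm{poly}(n)$.*

**Proof:** In case (i), contract $A$ and reduce the budget by $c(A)$. Run the cited algorithm on $g(A\cup S)-g(A)$ for every $k\le K$, and keep the best result.

In case (ii), let $G=\max_{|S|\le1}g(S)$, so that $G\le g^*\le KG$. Let $L=\lceil2^{K+1}K/\epsilon\rceil$. Put each element of $U-A$ in a set $H$ independently with probability $1/L$. Contract $A$ and run the cited algorithm on the ground set $H$, for every $k\le K$, with the function

$$\tilde g(S)=g(A\cup S)-g(A)+\epsilon G.$$

Discard runs that exceed the time bound or return an infeasible set.

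Suppose $A\subseteq S^*$. With probability at least $L^{-K}$ we have $S^*-A\subseteq H$, and this event is independent of $H'=H-S^*$. For $A\subseteq X\subseteq S^*$, define

$$\ell_X(H')=\max_{S\subseteq H'}\,[g(X)-g(X\cup S)]\ge0.$$

Partition $U-S^*$ at random into $L$ classes, each distributed like $H'$. Adding the maximizers for all classes to $X$ lowers $g$ by at least the sum of their losses, by submodularity. Since $g\ge0$, this sum is at most $g(X)\le KG$. Thus $\mathbb E[\ell_X(H')]\le KG/L$.

Summing over $X$ and applying Markov's inequality, with probability at least $1/2$ all these losses are at most $\epsilon G$. As $g(X)\ge g(A)$ by Lemma 1, the function $\tilde g$ is then non-negative on subsets of $H$. When both events occur, the resulting set $T$ satisfies

$$g^*-g(T)\le(1/e+\epsilon)\big(g^*-g(A)+\epsilon G\big)\le\frac{g^*-g(A)}e+2\epsilon g^*.$$

Repeat $\lceil2L^K\ln(1/\epsilon)\rceil$ times and return the best set found, including $A$ itself. The probability that all trials fail is at most $\epsilon$, which adds at most $\epsilon g^*$ to the expected loss. ∎

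**Theorem 4.** *In cases (i) and (ii), SS reaches every $\alpha\in[1-1/e,1]$ in time $N^\theta\,2^{\mathrm{poly}(p,K)}\,\mathrm{poly}(n)$.*

**Proof:** Use a product sampler with $K$ groups. Each group yields a blank with probability $1/2$ and otherwise runs the procedure of Lemma 4(b). By Lemma 4, this sampler has cost $Z=(2D)^KK!\,N$. Since $(\ln n)^K\le K!\,n$, we have $Z\le2^{\mathrm{poly}(p,K)}nN$. Apply Corollary 1 with $\delta=1/K$ and Lemma 5 with $\epsilon=1/(6eK)$, noting that $N^{1/K}\le n+1$. ∎

For non-monotone objectives a factor exponential in $K$ is unavoidable. Even without constraints, every fixed bound above $1/2$ needs $2^{\Omega(n)}$ queries (Feige et al., 2011).

## 4 Related Work

The closest earlier result is that of Nemhauser and Wolsey (1978). For a cardinality constraint with fixed $K$ and growing $n$, they show that partial enumeration followed by greedy selection makes optimal use of a given number of queries. The line (2) is the limit of their trade-off for large $K$. Our hard functions in Section 5 are a weighted, continuous version of their construction.

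Enumeration by depth does not give Theorem 2. Consider a partition matroid with $K/2$ parts of size $m$ and $K/2$ parts of size two, each of capacity one. It has at least $m^{K/2}$ states at depth $K/2$, whereas $\sqrt N=(3m+3)^{K/4}$.

Sampling part of an optimum and then extending it is the idea behind monotone local search (Fomin et al., 2019) and its approximate version (Esmer et al., 2022). Those methods sample uniformly from the ground set and bound the time in terms of $n$.

Condition (3) is a special case of entropic independence under conditioning (Anari et al., 2022), and Lemma 2 is their tangent-plane argument applied to a single basis. Entropy contraction (Cryan et al., 2021) controls the probability of guessing a given *number* of elements of a basis. Theorem 1 controls a given fraction of an unknown *value*.

The measure $R_\lambda$ is familiar from maximum-entropy counting (Barvinok and Hartigan, 2010). The branching on spans in Lemma 4(b) comes from Huang and Ward (2020). The subsampling estimate in Lemma 5 follows Lemma 3.1 of Rubinstein and Zhao (2022). The parameterized algorithms of arXiv:2612.42921 address the endpoint $\theta=0$ of Theorem 4. Finally, Sakaue and Ishihata (2018) accelerate best-first search in practice with a stronger heuristic and a new termination rule.

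## 5 Lower Bounds

We now show that the exponent $\theta$ cannot be improved. The constraint is fixed and known to the algorithm, which may query $g$ on infeasible sets as well. Let $d=N^{1/K}$ be the effective branching factor of the state space.

**Theorem 5.** *Suppose that $\kappa\ge1$ and $q\in(0,1]^U$ satisfy*

$$\sum_{x\in U}q_x\le K,\qquad\prod_{x\in S}q_x\ge\frac1{\kappa N}\quad\text{for all }S\in\mathcal F. \tag{5}$$

*Suppose a randomized algorithm makes at most $Q$ queries and, for every non-negative monotone submodular $g$, returns an $\alpha$-approximation to (1) with probability at least $2/3$. Then*

$$Q+1\ \ge\ \frac{N^\theta}{3\,\kappa^6\,e^{12K}\,(1+\ln d)^{2K}}.$$

**Proof:** We make each element valuable according to how hard it is to guess. Put

$$w_x=1+\ln(1/q_x),\qquad\Lambda=K+\ln(\kappa N),\qquad\Delta=3K+\ln\kappa.$$

By (5), every feasible set has weight at most $\Lambda$. Also, for every $t$,

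$$|\{S\subseteq U:w(S)\le t\}|\le e^t\prod_x(1+e^{-w_x})\le e^{t+K}. \tag{6}$$

At $t=\Lambda-\Delta$ the right side is $Ne^{-K}$. So the family $\mathcal O$ of feasible sets with weight above $\Lambda-\Delta$ has at least $N/2$ members.

Let $\delta=\Delta/\Lambda$ and $\eta=\theta-3\delta$. If $\eta\le0$, then $N^\theta\le e^{\theta\Lambda}\le\kappa^3e^{9K}$ and the claim is trivial. We therefore assume $0<\eta<1$, which implies $\delta<1/3$.

*The hard functions.* For $s,b\ge0$ and $a\in[0,1]$, define

$$\phi(s)=\begin{cases}s,&s\le\eta,\\1-(1-\eta)e^{-(s-\eta)/(1-\eta)},&s\ge\eta,\end{cases}\qquad\Phi(a,b)=\begin{cases}\phi(a+b),&a\le\eta,\\1-(1-a)e^{-b/(1-\eta)},&a\ge\eta.\end{cases}$$

For $a\le\eta$, both partial derivatives of $\Phi$ equal $\phi'(a+b)$. For $a\ge\eta$, they are $e^{-b/(1-\eta)}$ and $\frac{1-a}{1-\eta}e^{-b/(1-\eta)}$. The values and derivatives agree at $a=\eta$. Thus both derivatives are non-negative and non-increasing in each variable. Truncation preserves monotone submodularity, so for $O\in\mathcal O$ the functions

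$$g_O(S)=\min\Big\{1-\delta,\ \Phi\Big(\frac{w(S\cap O)}\Lambda,\frac{w(S-O)}\Lambda\Big)\Big\},\qquad g_0(S)=\min\Big\{1-\delta,\ \phi\Big(\frac{w(S)}\Lambda\Big)\Big\}$$

are non-negative, monotone and submodular. Since $\Phi(a,0)=a$, we have $g_O(O)=1-\delta$. On the other hand, every feasible $T$ satisfies

$$g_0(T)\le\phi(1)=\alpha-3\delta/e<\alpha(1-\delta). \tag{7}$$

*What one query reveals.* Say that $S$ *detects* $O$ if $g_O(S)\ne g_0(S)$. Write $a=w(S\cap O)/\Lambda$ and $b=w(S-O)/\Lambda$. Detection requires $a>\eta$. It also requires $b<\ln(1/\delta)$, since otherwise both functions equal $1-\delta$. As every weight is at least one, a set $S$ that detects anything has

$$|S|\le w(S)\le\Lambda\big(1+\ln(1/\delta)\big)\le\Lambda/\delta\le K(\Lambda/K)^2.$$

Fix such an $S$ and count the sets $O$ that it detects. There are at most $e^K(\Lambda/K)^{2K}$ choices for $O\cap S$, because $|O|\le K$. The set $O-S$ has weight below $(1-\eta)\Lambda$. By (6), the number of choices for it is at most

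$$e^{(1-\eta)\Lambda+K}=\kappa Ne^{2K}\,e^{3\Delta}\,e^{-\theta\Lambda}\le\kappa^4e^{11K}N^{1-\theta}.$$

Moreover, $\Lambda/K\le(1+\ln d)(1+\frac{\ln\kappa}K)$, so $(\Lambda/K)^{2K}\le\kappa^2(1+\ln d)^{2K}$. Hence any one set detects at most a fraction

$$\beta=2\kappa^6e^{12K}(1+\ln d)^{2K}N^{-\theta}$$

of $\mathcal O$.

*The query bound.* Choose $O$ uniformly from $\mathcal O$. Fix the algorithm's random choices and run it on $g_0$. Except with probability $(Q+1)\beta$, neither its queries nor its output detect $O$. In that case it behaves identically on $g_O$, and it fails by (7). Averaging over its random choices gives $(Q+1)\beta\ge2/3$. ∎

**Corollary 2.** *Theorem 5 applies with $\kappa=1$ to every matroid, with $\kappa=8n^5$ to every knapsack, and with $\kappa=2^{\mathrm{poly}(p,K)}n$ to every constraint in Theorem 4. In particular, along any sequence of matroids or knapsacks with $K+\ln n=o(\ln N)$, the optimal number of queries for monotone objectives is $N^{\theta+o(1)}$, for each fixed $\alpha>1-1/e$.*

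**Proof:** For a matroid, let $q_x$ be the probability that a uniform basis contains $x$. These numbers sum to $K$. Lemma 2 with $P=\emptyset$ gives the product bound in (5) for bases, and hence for their subsets.

For a knapsack, take $\lambda$ from Lemma 3. Let $s=\sum_x\pi_x(\lambda)$ and $q_x=\pi_x(\lambda)\min\{1,K/s\}$. It suffices to show $\Pr(R_\lambda=S)\le\prod_{x\in S}q_x$ for feasible $S$. This is clear if $s\le K$. If $s>K$, then

$$\Pr(R_\lambda=S)\le e^{-(s-K)}\prod_{x\in S}\pi_x(\lambda)\le(K/s)^K\prod_{x\in S}\pi_x(\lambda)\le\prod_{x\in S}q_x.$$

For multiple constraints, take $q_x=1/(Dm_x)$. Lemma 4 gives $\sum_xq_x\le1$ and the product bound with $\kappa=D^KK!$.

Finally, $K=o(\ln N)$ means that $d\to\infty$. Together with $\ln n=o(\ln N)$, this makes the denominator in Theorem 5 equal to $N^{o(1)}$. Theorems 2 and 3 give the matching upper bounds. ∎

For example, over the forests of the complete graph on $m$ vertices, the bound $\alpha$ costs $m^{(\theta+o(1))m}$ queries. Some condition on $d$ is necessary, since the free matroid has $d=2$ and makes monotone maximization trivial.

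**Worst case for filtered search.** FS repeatedly pops the state with the largest $f(S)=g(S)+\alpha h(S)$ and stops when $h(S)=0$. A critically admissible heuristic $h$ bounds $\sum_{x\in X}g(x|S)$ from above whenever $S\cup X$ is feasible.

**Proposition 1.** *For every fixed $\alpha>0$, there are monotone instances with a cardinality constraint on which FS expands $N^{1-o(1)}$ states, for every critically admissible heuristic.*

**Proof:** Let $n=K^2$, fix $H\subseteq U$ with $|H|=K$, and put $g(S)=\min\{1,|S\cap H|\}$. Let $\ell=\lfloor1/\alpha\rfloor+1$. Every $S\subseteq U-H$ with $|S|\le K-\ell$ has $f(S)\ge\alpha\ell>1$, whereas the returned state has $f\le1$. If one of these sets were unexpanded at termination, a minimal such set would be on the heap with higher priority. So FS expands at least $\binom{n-K}{K-\ell}$ states, which is $N^{1-o(1)}$ as $K\to\infty$. ∎

**Worst case for general constraints.** FS accepts every family that is closed under subsets. At that level of generality, no exponent below one is possible.

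**Proposition 2.** *For every $t\ge1$ and prime $m\ge5t$, there is a constraint with $K=5t$, $n=Km$ and $N\ge m^{t+1}$ on which every $\alpha>3/5$ requires $Q+1\ge\frac23\,2^{-K}N$.*

**Proof:** Let $U=\{1,\dots,K\}\times\mathbb Z_m$. Let $\mathcal C$ consist of the graphs of the $m^{t+1}$ polynomials of degree at most $t$. Any two share at most $t$ points. Let $\mathcal F$ consist of their subsets, so that $N\le2^K|\mathcal C|$. For $\mathcal D\subseteq\mathcal C$, define a monotone function in the style of Balcan and Harvey (2011):

$$g_{\mathcal D}(S)=\min\Big\{|S|,\ 5t,\ \min_{C\in\mathcal D}\big(|S-C|+3t\big)\Big\}.$$

Each term is $|S-X|$ plus a constant, with $X\in\mathcal D\cup\{\emptyset,U\}$. To check submodularity, let $X$ and $Y$ attain the minimum at $S$ and $T$, and use

$$|S-X|+|T-Y|\ge|(S\cap T)-(X\cap Y)|+|(S\cup T)-(X\cup Y)|.$$

If $X$ and $Y$ are nested, this gives the submodular inequality directly. Otherwise $g_{\mathcal D}(S)+g_{\mathcal D}(T)\ge|S\cap T|-t+6t$, which also suffices.

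The function $g_{\mathcal C}$ is at most $3t$ on $\mathcal F$, while $g_{\mathcal C-\{C\}}(C)=5t$. These two functions differ at $S$ only if $|S\cap C|>3t$ and $|S-C|<2t$. Then $|S\cap C'|<3t$ for every other $C'\in\mathcal C$, so each set detects at most one $C$. As in Theorem 5, we obtain $Q+1\ge\frac23|\mathcal C|$. ∎

## 6 Conclusion

For matroid and knapsack constraints, an approximation bound $\alpha\ge1-1/e$ costs the power $1-e(1-\alpha)$ of the size of the state space. Sampled search attains this for all $\alpha$ in a single run, and the exponent is optimal for every such constraint with $K+\ln n=o(\ln N)$.

Unlike the guarantee of FS, ours holds with a probability that can be amplified but is less than one. We do not know whether a deterministic search can match Theorems 2 and 3. The exact trade-off also remains open for bounded branching factor, and we have not treated multiple knapsacks.
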